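# The single-copy cost of reading out a squared quantum state in a known basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** One projective measurement of a quantum state $\rho$ determines the expectation values of all functions of its outcome. No comparable readout is known for the non-linear values $\operatorname{Tr}(O\rho^2)$. In dimension $d$, single-copy protocols reach the optimal $\mathcal O(\sqrt d)$ samples by tailoring the experiment to $O$, whereas classical shadows use $\mathcal O(d)$. We ask what is possible when the experiment knows the eigenspaces of $O$ but not its eigenvalues. For $L$ eigenspaces and additive error $\varepsilon$, we prove that the worst-case sample complexity is
$$\Theta\Big(\max\Big\{\frac{\sqrt d}{\varepsilon},\ \Big(\frac{dL}{\varepsilon^2}\Big)^{1/3},\ \frac1{\varepsilon^2}\Big\}\Big).$$
At constant accuracy, reading out up to half of the qubits costs no more than one observable, while a complete basis costs $\Theta(d^{2/3})$. Our protocol counts signed collisions in a randomized Hadamard test and needs only unitary 2-designs. The lower bound covers all adaptive single-copy protocols, and holds already for an explicit list of $L^2/4$ commuting Clifford observables.

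## I. Introduction

The quantities $\operatorname{Tr}(O\rho^2)$ give access to the state $\rho^2/\operatorname{Tr}(\rho^2)$, which is colder or less noisy than the state actually prepared [1–3]. Estimating one of them with single-copy measurements can require $\Omega(\sqrt d)$ samples [4, 5]. Du *et al.* [6] matched this bound for every bounded observable with their observable-driven randomized measurement (ORM) protocol, which they proposed as the non-linear counterpart of measuring $O$ directly.

A direct measurement, however, never uses the eigenvalues of $O$. One records bit strings and decides later which correlator, cost function or event to evaluate. ORM lacks this property: its random unitaries depend on the eigenvalues, so even commuting observables call for separate experiments. Classical shadows [7], the braiding protocol of Ref. [6] and collision-based estimation [8] do produce reusable data. Their guarantees scale as $\sqrt{d\operatorname{Tr}(O^2)}$, which equals $d$ for a $\pm1$-valued observable. This leaves a basic question: *what does it cost to estimate $\operatorname{Tr}(O\rho^2)$ if only the eigenspaces of $O$ are known during the experiment?*

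We settle this question up to constant factors. Our *eigenspace-driven randomized measurement* (ERM) protocol takes $L$ orthogonal projectors as input. It estimates any $M$ bounded observables built from them, with failure probability $\delta$, using $\mathcal O(N_\star\log(M/\delta))$ copies, where
$$N_\star=\max\Big\{\frac{\sqrt d}{\varepsilon},\ \Big(\frac{dL}{\varepsilon^2}\Big)^{1/3},\ \frac1{\varepsilon^2}\Big\}.\tag{1}$$
We also prove that $\Omega(N_\star)$ copies are necessary. In particular, no single-copy protocol can combine the $\sqrt d$ scaling of ORM with the $\log M$ overhead of classical shadows, even for commuting observables. Table I compares the protocols.

| Protocol | Known in advance | Copies for $M$ observables | Random unitaries | Unitaries used in post-processing? |
|---|---|---|---|---|
| ORM [6] | The observables | $\tilde{\mathcal O}(M\sqrt d)$ | 4-designs | No |
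| Classical shadows [7] | Nothing | $\mathcal O(d\log M)$ | 3-design | Yes |
| ERM | $L\le\sqrt d$ eigenspaces | $\mathcal O(\sqrt d\log M)$ | 2-designs | No |
| ERM | $L\ge\sqrt d$ eigenspaces | $\mathcal O((dL)^{1/3}\log M)$ | 2-designs | No |

*Table I. Estimating $\operatorname{Tr}(O\rho^2)$ for $M\ge2$ commuting observables with $\|O\|_\infty\le1$, at constant error and failure probability.*

Several of our tools have precedents. The exponent $2/3$ is familiar from closeness testing of distributions. From that field we borrow the flattening step of Diakonikolas and Kane [9], and the idea of masking informative collisions by uninformative heavy outcomes [10–12]. Hadamard tests that also measure the system register appear in Refs. [13, 14], and signed collision estimators appear in Ref. [8]. The term $\sqrt d/\varepsilon$ is already known to be necessary for the purity [15], and Refs. [15, 16] use Fisher information to treat adaptive purity estimation.

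The closest lower bound is that of Liu [17], who determined the adaptive complexity of all fixed moments, including $\Theta(d^{2/3})$ for $\operatorname{Tr}(\rho^3)$. Like that work, we interpolate between Gaussian ensembles and combine a posterior covariance bound with the Golden–Thompson inequality. There, moment matching removes all two-copy terms. That is impossible here, since the target is itself a two-copy quantity and any one observable costs only $\mathcal O(\sqrt d)$. Our main new step shows that classical collisions hide the two-copy signal, whatever measurements are chosen.

Section II recalls ORM and defines the task. Sections III and IV present the protocol and the lower bound. Sections V and VI discuss consequences and remaining questions. The appendices contain the proofs.

## II. Revisit: Observable-driven randomized measurements

Let $\rho$ be an $n$-qubit state and $d=2^n$. Fix nonzero orthogonal projectors $P_1,\dots,P_L$ that sum to $\mathbb I$. A *$P$-observable* is an operator $O=\sum_xo_xP_x$ with $o_x\in[-1,1]$. For such an operator,
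$$\operatorname{Tr}(O\rho^2)=\sum_xo_x\|P_x\rho P_x\|_2^2+\sum_{x<x'}(o_x+o_{x'})\|P_x\rho P_{x'}\|_2^2.\tag{2}$$
ORM applies an independent random unitary inside each eigenspace and counts collisions, which estimates the first sum. When $L=2$ and $o_1=-o_2$, the second sum vanishes. General observables are reduced to this case by a binary expansion of their eigenvalues.

If the eigenvalues are unknown, this cancellation cannot be arranged. The missing sum can be almost the entire answer, as it is for $\rho=|+\rangle\langle+|^{\otimes n}$, $O=\mathbb I$ and the computational basis. We therefore need a measurement that reports the label $x$ while remaining sensitive to coherence between different labels.

Throughout, a *single-copy protocol* measures each copy with a finite POVM, which may depend on earlier outcomes and on classical randomness. The eigenvalues $o_x$ are arbitrary but independent of the measurement record, and are used only in post-processing.

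## III. Eigenspace-driven randomized measurement protocol

### A. Estimating diagonal observables from signed collisions

Consider a state $\varrho$ on $\mathbb C^{d'}$ and a diagonal observable $O'$ with entries $o'_y\in[-1,1]$. Draw one Haar-random unitary $U$. For each of $N_M\ge2$ copies, prepare a control qubit in $|+\rangle$ and apply the controlled unitary $\mathbb I\oplus U$. Measure the control in the $X$ basis and the register in the computational basis, obtaining $\sigma_i=\pm1$ and $y_i$. Define
$$\omega=2d'\binom{N_M}{2}^{-1}\sum_{i<j}\sigma_i\sigma_j\,\mathbf 1[y_i=y_j]\,o'_{y_i}.\tag{3}$$
One arm of this interferometer preserves the label $y$, and the other supplies a random superposition of all labels. Their interference measures a random component of $\varrho|y\rangle$, whose squared length is $\langle y|\varrho^2|y\rangle$.

**Lemma 1 (Signed collision estimator).** *Let $C(\varrho)=\sum_y\langle y|\varrho|y\rangle^2$. Then*
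$$\mathbb E\,\omega=\operatorname{Tr}(O'\varrho^2),\qquad \operatorname{Var}\omega=\mathcal O\big(C(\varrho)(1+d'/N_M)^2\big).$$

### B. Estimating general $P$-observables

Lemma 1 is useful when the diagonal of $\varrho$ is nearly flat. To arrange this, we spread each eigenspace over a number of basis states that grows with its frequency in a pilot experiment.

> **Protocol 1: One round of ERM**
>
> **Input:** the projectors $P_x$ and $2N_M$ copies of $\rho$.
>
> 1. Measure $\{P_x\}$ on $N_M$ copies. Let $c_x$ be the number of outcomes equal to $x$.
> 2. Set $d_x=\operatorname{Tr}P_x+\lceil d/L\rceil+\lceil dc_x/N_M\rceil$, so that $\sum_xd_x\le5d$. Choose disjoint sets $B_x$ of $d_x$ basis states in dimension $d'=8d$.
> 3. Draw Haar-random isometries $V_x$ from the range of $P_x$ into the span of $B_x$, and put $V=\bigoplus_xV_x$.
> 4. Run the experiment of Sec. III A on $N_M$ copies of $\varrho=V\rho V^\dagger$.
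>
> **Output:** for any $P$-observable, the estimator (3), with $o'_y=o_x$ for $y\in B_x$ and $o'_y=0$ elsewhere.

**Lemma 2 (Flattening).** *In Protocol 1, $\operatorname{Tr}(O'\varrho^2)=\operatorname{Tr}(O\rho^2)$ always holds. With $p_x=\operatorname{Tr}(P_x\rho)$,*
$$\mathbb E\,C(\varrho)\le\frac2d\min\Big\{1+\frac L{N_M},\ L\sum_xp_x^2\Big\}.$$

For $N_M\le d$, the two lemmas give variance $\mathcal O(d/N_M^2+dL/N_M^3)$, which leads to our upper bound.

**Theorem 1 (Estimating commuting observables).** *Let $\{P_x\}$ be any $L$-outcome projective measurement, and let $0<\varepsilon,\delta<1/2$. For every state $\rho$ and any $M$ $P$-observables, independent rounds of Protocol 1 estimate all $M$ values $\operatorname{Tr}(O\rho^2)$ to additive error $\varepsilon$, with probability at least $1-\delta$, using $\mathcal O(N_\star\log(M/\delta))$ copies. For $\varepsilon\ge d^{-1/2}$, the number of rounds is $\mathcal O(\log(M/\delta))$.*

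The proofs are in Appendix B.

**Remark 1 (Unitary 2-designs suffice).** The first two moments of $\omega$ have total degree at most four in the entries of $U$ and $\bar U$. A uniformly random global phase removes all unbalanced monomials. Hence $U$ may be a random Clifford unitary times a random phase. The $V_x$ may likewise come from 2-designs.

**Remark 2 (Anticoncentrated outcomes).** If $\sum_xp_x^2=\mathcal O(1/L)$, the second bound in Lemma 2 removes the middle term of Eq. (1). That term is therefore caused by classical collisions in the distribution $p$.

## IV. Optimality among all single-copy protocols

The middle term might seem to be an artifact of counting collisions in the given basis. We show that no measurement strategy avoids it.

Let $L=2^k$ with $2\le k\le n$, and let $\{P_x\}$ be the computational-basis measurement of the first $k$ qubits. Identify $\{0,1\}^{k-1}$ with the field $\mathbb F$ of size $L/2$, with trace $\operatorname{tr}:\mathbb F\to\mathbb F_2$. The standard construction of four-wise independent signs [18] gives a family $\mathcal F$ of observables
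$$O_{a,b}=Z\otimes\sum_{y\in\mathbb F}(-1)^{\operatorname{tr}(ay+by^3)}|y\rangle\langle y|\otimes\mathbb I,\qquad a,b\in\mathbb F.\tag{4}$$
Each is a traceless $P$-observable with $O^2=\mathbb I$. The exponent is quadratic in the bits of $y$, so each is a product of $Z$ and controlled-$Z$ gates.

**Theorem 2 (Matching lower bound).** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Suppose an adaptive single-copy protocol measures $N$ copies. Suppose that, for every $\rho$ and every $O\in\mathcal F$, its record yields an estimate of $\operatorname{Tr}(O\rho^2)$ within $\varepsilon$ with probability at least $2/3$. Then $N=\Omega(N_\star)$.*

The protocol may know the whole list $\mathcal F$ in advance, and need not succeed on all its members simultaneously.

The proof is in Appendix C, and its idea is as follows. The hard state contains a random pure component biased toward one eigenspace of $O$, and a background that cancels this bias in linear statistics. It also contains about $N$ classical *decoys*, each of weight about $1/N$ and maximally mixed on the range of a random $P_x$.

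Two measurement outcomes $v,v'$ sense the bias through $\langle v|O|v'\rangle$. A decoy that is sampled twice produces the same outcomes at a rate proportional to
$$q(v,v')=\sum_x\langle v|P_x|v\rangle\langle v'|P_x|v'\rangle.\tag{5}$$
On average over $\mathcal F$, the squared signal $|\langle v|O|v'\rangle|^2$ is at most $2q(v,v')$. A measurement that avoids the decoys therefore loses the signal in the same proportion.

## V. Applications

### A. Reusable data for virtual cooling

For a Gibbs state $\rho$, the normalized square is the Gibbs state at half the temperature. Since $\mathbb I$ is a $P$-observable, one ERM data set supplies both parts of the ratio $\operatorname{Tr}(O\rho^2)/\operatorname{Tr}(\rho^2)$. If $\varepsilon\le\operatorname{Tr}(\rho^2)/2$, the error in the ratio is at most $4\varepsilon/\operatorname{Tr}(\rho^2)$. This covers density correlators of any order, parity strings and arbitrary events in an occupation-number snapshot.

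### B. A threshold at half of the qubits

**Corollary 1.** *At sufficiently small constant error, consider producing a record that predicts $\operatorname{Tr}(O\rho^2)$ for an arbitrary $[-1,1]$-valued function $O$ of the first $k\ge2$ measured bits. The optimal number of single copies is*
$$\Theta(2^{n/2})\quad\text{for }k\le n/2,\qquad\Theta(2^{(n+k)/3})\quad\text{for }k\ge n/2.$$

The threshold is specific to non-linear estimation from single copies. Linear values of the same observables have dimension-independent cost. So do the values $\operatorname{Tr}(O\rho^2)$ under two-copy measurements, because the operators $O\otimes\mathbb I+\mathbb I\otimes O$ commute with each other and with the swap [1, 2].

## VI. Summary and outlook

Knowing the eigenspaces of an observable suffices for the $\sqrt d$ scaling of ORM as long as there are $\mathcal O(\sqrt d)$ of them. Beyond that point the optimal cost rises, reaching $d^{2/3}$ for a complete basis.

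Three questions remain. First, our lower bound concerns projectors of equal rank and the family (4), and smaller or more structured families may be cheaper. Second, ERM uses one stage of adaptivity, and we do not know whether Eq. (1) is attainable without it. Third, the isometry $V$ depends on the entire pilot record, and we have not addressed its gate complexity.

## Appendix A: Preliminaries

We write $A\lesssim B$ for $A=\mathcal O(B)$ with an absolute constant. An unmarked norm is Euclidean for vectors and Hilbert–Schmidt for matrices. Gradients on $\mathbb C^d$ refer to $\mathbb R^{2d}$.

**Fact 1 (Median of means; see Ref. [6], Appendix A).** The median of $\mathcal O(\log\delta^{-1})$ independent unbiased estimators, each of variance at most $\varepsilon^2/4$, has error at most $\varepsilon$ with probability at least $1-\delta$.

**Fact 2 (Brascamp–Lieb [19]).** If a probability density $e^{-\Phi}$ on Euclidean space satisfies $\nabla^2\Phi\succeq\mathbb I/2$, then $\operatorname{Var}f\le2\,\mathbb E\|\nabla f\|^2$ for every smooth, real, square-integrable $f$.

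**Fact 3 (Golden–Thompson [20]).** Hermitian matrices satisfy $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$.

**Fact 4 (Martingale isometry [21]).** Suppose a square-integrable martingale starts at zero and has paths of finite variation. Its second moment at time $t$ equals the expected sum of its squared jumps up to time $t$.

## Appendix B: Additional analysis on the ERM protocol

**Proof of Lemma 1.** The outcome $(y,\sigma)$ has probability
$$\tfrac14\langle y|(\mathbb I+\sigma U)\varrho(\mathbb I+\sigma U)^\dagger|y\rangle=\tfrac12(r_y+\sigma a_y).$$
Here, with $u_y=U^\dagger|y\rangle$ and $f_y=\varrho|y\rangle$,
$$r_y=\tfrac12\big(\varrho_{yy}+\langle u_y|\varrho|u_y\rangle\big),\qquad a_y=\operatorname{Re}\langle u_y|f_y\rangle.$$
We have $\|f_y\|^2=(\varrho^2)_{yy}\le\varrho_{yy}$. Since $u_y$ is uniform on the unit sphere,
$$\mathbb Ea_y^2=\frac{\|f_y\|^2}{2d'},\qquad\mathbb Ea_y^4\le\frac{3\|f_y\|^4}{4d'^2},\qquad\mathbb Er_y^2\le\frac{\varrho_{yy}^2}{2}+\frac1{d'^2}.$$
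Now $\mathbb E[\omega|U]=2d'\sum_yo'_ya_y^2$, which proves unbiasedness.

Write $C=C(\varrho)\ge1/d'$. Given $U$, disjoint pairs in Eq. (3) are independent. Counting identical and overlapping pairs, and using Cauchy–Schwarz for the second sum, gives
$$\mathbb E\operatorname{Var}(\omega|U)\lesssim d'^2\,\mathbb E\Big[\frac{\sum_yr_y^2}{N_M^2}+\frac{\sum_yr_ya_y^2}{N_M}\Big]\lesssim\frac{d'^2C}{N_M^2}+\frac{d'C}{N_M}.$$
For $y'\ne y$, the vector $u_{y'}$ is conditionally uniform on the sphere orthogonal to $u_y$. Thus
$$\mathbb E[a_{y'}^2|u_y]=\frac{\|f_{y'}\|^2-|\langle u_y|f_{y'}\rangle|^2}{2(d'-1)}.$$
Cauchy–Schwarz now gives $|\operatorname{Cov}(a_y^2,a_{y'}^2)|\lesssim\|f_y\|^2\|f_{y'}\|^2/d'^3$. Therefore $\operatorname{Var}\mathbb E[\omega|U]\lesssim C+1/d'\lesssim C$. Adding the two contributions proves the lemma. ∎

**Proof of Lemma 2.** The identity follows from $O'V=VO$ and $V^\dagger V=\mathbb I$. Averaging over $V_x$ gives
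$$\mathbb E_V\sum_{y\in B_x}\varrho_{yy}^2=\frac{p_x^2+\|P_x\rho P_x\|^2}{d_x+1}\le\frac{2p_x^2}{d_x}.$$
The second bound follows from $d_x\ge d/L$. For the first, use $d_x\ge d(1+c_x)/\max\{L,N_M\}$ and the binomial estimate $\mathbb E(1+c_x)^{-1}\le1/(N_Mp_x)$. ∎

**Proof of Theorem 1.** If $\varepsilon\ge d^{-1/2}$, then $N_\star\le d$. With $N_M=\lceil N_\star\rceil$, one round has variance $\mathcal O(\varepsilon^2)$, so an average of $\mathcal O(1)$ rounds has variance at most $\varepsilon^2/4$.

If $\varepsilon<d^{-1/2}$, take $N_M=d$. One round has variance $\mathcal O(1/d)$, and an average of $\mathcal O(1/(d\varepsilon^2))$ rounds suffices.

In both cases, apply Fact 1 with failure probability $\delta/M$ and take a union bound. ∎

## Appendix C: Lower-bound analysis

### 1. The hard ensembles

Mixing a $+1$ and a $-1$ eigenvector of $O$, with weight $\frac12\pm\varepsilon$ on the first, gives $\operatorname{Tr}(O\rho^2)=\pm2\varepsilon$. Distinguishing these states is a biased-coin problem, so $N=\Omega(\varepsilon^{-2})$. This proves Theorem 2 when $\varepsilon<d^{-1/2}$ or $d$ is bounded.

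From now on assume $d^{-1/2}\le\varepsilon\le\varepsilon_0=10^{-9}$, and set
$$T=c\max\{\sqrt d/\varepsilon,\ (dL/\varepsilon^2)^{1/3}\},\qquad\eta=20\sqrt\varepsilon,\qquad\Lambda=\frac1{4\eta}.$$
Here $c\le1/2$ is a small absolute constant, and $d$ is sufficiently large depending on $c$. Implicit constants do not depend on $c$. We have $T/d\le\frac12(d\varepsilon^2)^{-1/3}$, and consequently
$$1\le T\le d/2,\qquad(T/d)^\Lambda\le d^{-21}.\tag{C1}$$
Indeed, if $\varepsilon\ge d^{-1/4}$, then $T/d\le d^{-1/6}$ and $\Lambda\ge126$. Otherwise $\Lambda\ge d^{1/8}/80$.

For $O\in\mathcal F$ and $|\theta|\le1/2$, define
$$\Sigma=\big[(\mathbb I+\theta O)^{-1}-(\eta T/d)\mathbb I\big]^{-1}.$$
Then $\mathbb I/2\preceq\Sigma\preceq2\mathbb I$, and $\Sigma$ is a linear combination of $\mathbb I$ and $O$ with coefficients bounded by $2$.

Draw a centered circular complex Gaussian vector $\psi$ with $\mathbb E\psi\psi^\dagger=\Sigma$. Independently, draw a $\operatorname{Poi}(T)$ number of decoys with independent uniform labels $x_j\in\{1,\dots,L\}$. Put
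$$D=\frac L{dT}\sum_jP_{x_j},\qquad\tilde\rho=\frac{2\mathbb I-\eta\theta O+\eta\psi\psi^\dagger}{d}+D,\qquad\rho=\frac{\tilde\rho}{\mathcal Z},\tag{C2}$$
where $\mathcal Z=\operatorname{Tr}\tilde\rho=2+\eta\|\psi\|^2/d+\operatorname{Tr}D$. Every fixed moment of $\mathcal Z$ is bounded. At $\theta=0$, the ensemble does not depend on $O$.

**Lemma 3 (Separation).** *For $\theta=\pm1/2$, we have $\pm\operatorname{Tr}(O\rho^2)\ge2\varepsilon$ with probability at least $0.99$.*

*Proof.* The matrix $B=\tilde\rho-\eta\psi\psi^\dagger/d$ is positive and commutes with $O$. Hence
$$\Big|\operatorname{Tr}(O\tilde\rho^2)-\frac{\eta^2\|\psi\|^2\,\psi^\dagger O\psi}{d^2}\Big|\le\frac{2\eta}d\psi^\dagger B\psi+\operatorname{Tr}B^2.$$
Since $\mathbb E\operatorname{Tr}D^2=1/d+L/(dT)$, the right side has mean $\mathcal O(1/T)=\mathcal O(\varepsilon/(c\sqrt d))$. It is therefore at most $\eta^2/8$ with probability $1-o(1)$ as $d\to\infty$.

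The variables $\|\psi\|^2/d$ and $\pm\psi^\dagger O\psi/d$ have means at least $1$ and $1/2$, respectively, and variances at most $4/d$. With probability $1-o(1)$, their product is at least $1/4$ and $\mathcal Z\le5$. On these events, $\pm\operatorname{Tr}(O\rho^2)\ge\eta^2/200=2\varepsilon$. ∎

### 2. Reduction to a Fisher information bound

Fix the classical randomness of the protocol and refine its POVMs to rank one. The protocol becomes a tree whose nodes are records $h=(v_1,\dots,v_m)$, of length $|h|=m$. At each node it applies effects $w_vvv^\dagger$, with unit vectors $v$ and $\sum_vw_vvv^\dagger=\mathbb I$. Write
$$\mathbb A_vf_v=\frac1d\sum_vw_vf_v$$
for the associated probability average, so that $\mathbb A_vvv^\dagger=\mathbb I/d$. Also put
$$z_v=\langle v|\psi\rangle,\qquad\ell_v=d\langle v|\tilde\rho|v\rangle=\alpha_v+\eta|z_v|^2.$$
The number $\alpha_v\ge1$ does not depend on $\psi$. A subscript $s$ or $u$ refers to the outcome $v_s$ or $v_u$.

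For an infinite tree, let copies of $\rho$ arrive as a Poisson process of rate $\mathcal Z$, and let $h_t$ be the record at time $t$. Given $(\psi,D)$, outcome $v$ occurs at rate $w_v\ell_v/d$. The law of $h_T$ is
$$\pi_\theta(h)=\frac{T^m}{m!}\,\mathbb E\Big[e^{-T\mathcal Z}\prod_{s=1}^m\frac{w_s\ell_s}{d}\Big].\tag{C3}$$
With $q$ as in Eq. (5), define
$$\phi_O(v,v')=\frac{|\langle v|O|v'\rangle|^2\big(|\langle v|v'\rangle|^2+|\langle v|O|v'\rangle|^2\big)}{q(v,v')}.$$
Cauchy–Schwarz gives $|\langle v|O|v'\rangle|^2\le Lq(v,v')$ for every $P$-observable. The numerator thus vanishes whenever $q$ does, and we set such ratios to zero.

**Lemma 4 (Fisher information).** *For every infinite tree and $|\theta|\le1/2$, the Fisher information $\mathcal I(\theta)=\sum_h(\partial_\theta\pi_\theta(h))^2/\pi_\theta(h)$ satisfies*
$$\mathcal I(\theta)\lesssim\eta^4\Big[\frac{T^3}{d^2}+\min\Big\{\frac{T^2}d,\ \frac TL\,\mathbb E\sum_{s\ne u}\frac{\phi_O(v_s,v_u)}{\ell_s\ell_u}\Big\}\Big].$$

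We first deduce the theorem, and then prove this lemma in Secs. C.3–C.5.

**Proof of Theorem 2.** Suppose the protocol uses $N\le T$ copies.

*Averaging over the observables.* The signs in Eq. (4) are pairwise uncorrelated. A product of four of them has nonzero mean only if $\sum_iy_i=\sum_iy_i^3=0$. In characteristic two, these equations imply $(y_1+y_2)(y_1+y_3)(y_2+y_3)=0$, so the four indices form two equal pairs.

Put $\gamma=\sum_x|\langle v|P_x|v'\rangle|^2\le q(v,v')$. Each sign multiplies two of the projectors, so
$$\mathbb E_O|\langle v|O|v'\rangle|^2\le2\gamma,\qquad\mathbb E_O|\langle v|O|v'\rangle|^4\le12\gamma^2.$$
Thus $\mathbb E_O\phi_O\le2|\langle v|v'\rangle|^2+12\gamma$. For every unit vector $v$ and every POVM, it follows that
$$\mathbb E_O\,\mathbb A_{v'}\phi_O(v,v')\le14/d.\tag{C4}$$
Define the *cost* of a node by $\chi_O(h)=\sum_{s\le|h|}\mathbb A_v\phi_O(v_s,v)$. Call a record of length $N$ *cheap for $O$* if its $N$ measurement nodes have total cost at most $700T^2/d$.

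Let $Q^O_\theta$ be the law of the $N$-copy record, and let $\beta_O$ be the probability under $Q_0^O$ that it is not cheap. By Eq. (C4), every fixed record has average total cost at most $7T^2/d$. Since $Q_0^O$ does not depend on $O$, Markov's inequality gives $\mathbb E_O\beta_O\le0.01$.

*Stopping expensive runs.* For each $O$, form an infinite tree as follows. Follow the original protocol until either $N$ measurements have been made or the next node would raise the total cost above $700T^2/d$. From then on, use the POVM that is uniform over $v'\in\{\pm d^{-1/2}\}^d$.

For this POVM, $q=1/L$, and $\mathbb A_{v'}|\langle e|v'\rangle|^4\le3/d^2$ for every unit vector $e$. Hence $\mathbb A_{v'}\phi_O(v,v')\le6L/d^2\le6/d$.

Given $(\psi,D)$, the number of arrivals and the preceding outcomes, the next outcome has law $w_v\ell_v/(d\mathcal Z)$. The conditional mean of $\sum_{s<u}\phi_O(v_s,v_u)/\ell_u$ is therefore at most the cost of the current node. Using $\ell_s\ge1$, the modified tree satisfies, for every $\theta$,
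$$\mathbb E\sum_{s\ne u}\frac{\phi_O(v_s,v_u)}{\ell_s\ell_u}\lesssim\frac{T^2+\mathbb E|h_T|^2}{d}\lesssim\frac{T^2}d.$$
Lemma 4 and $T,L\le d$ now give
$$\mathcal I(\theta)\lesssim\varepsilon^2\min\Big\{\frac{T^2}d,\frac{T^3}{dL}\Big\}\le c^2.$$
By Cauchy–Schwarz, $\sum_h|\partial_\theta\pi_\theta(h)|\le\sqrt{\mathcal I(\theta)}$. For small enough $c$, integration yields $\operatorname{TV}(\pi_0,\pi_{\pm1/2})\le0.01$.

*Returning to the original protocol.* Since $\mathcal Z\ge2$, fewer than $N$ copies arrive with probability at most $2/T$. A cheap record has the same probability as the first $N$ outcomes of either tree. Splitting any event into its cheap and non-cheap parts gives
$$\operatorname{TV}(Q^O_0,Q^O_{\pm1/2})\le\beta_O+0.01+4/T.$$
Hence $\mathbb E_O\operatorname{TV}(Q^O_{1/2},Q^O_{-1/2})\le0.06$ for large $d$. This remains true after averaging over the classical randomness.

By Lemma 3, the sign of a valid estimate identifies $\theta=\pm1/2$ with probability at least $0.66$. That requires total variation distance at least $0.32$ for every $O$, a contradiction. ∎

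### 3. The score and two martingale bounds

In Eq. (C3), the factor $e^{-\eta T\|\psi\|^2/d}$ changes the Gaussian covariance from $\Sigma$ to $\mathbb I+\theta O$, up to a normalization independent of $h$. Under the latter Gaussian, every fixed polynomial $F$ obeys
$$\partial_\theta\mathbb EF=\sum_{ij}O_{ij}\,\mathbb E\,\partial_{\psi_i}\partial_{\bar\psi_j}F.$$
Apply this to $\prod_s\ell_s$. Two derivatives acting on the same factor give $\eta\langle v_s|O|v_s\rangle$, which cancels the explicit derivative $\partial_\theta\alpha_s$. With $X_s=v_sv_s^\dagger/\ell_s$, the other terms give
$$\partial_\theta\log\pi_\theta(h)=c_\theta+\eta^2\,\mathbb E\Big[\sum_{s\ne u}\operatorname{Tr}(OX_u\psi\psi^\dagger X_s)\,\Big|\,h_T=h\Big],$$
where $c_\theta$ does not depend on $h$. All moments of $|h_T|$ and $\|\psi\|$ are bounded uniformly in $\theta$. We may therefore differentiate $\sum_h\pi_\theta(h)=1$ termwise, so the score has mean zero.

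Put $\Delta=\psi\psi^\dagger-\Sigma$, and split the sum into a *pair term* and a *remainder*:
$$S=\sum_{s\ne u}\operatorname{Tr}(OX_u\Sigma X_s),\qquad R=\sum_{s\ne u}\operatorname{Tr}(OX_u\Delta X_s).$$
Both are real. With a subscript $t$ denoting evaluation on $h_t$,
$$\mathcal I(\theta)\le2\eta^4\big(\operatorname{Var}\mathbb E[S_T|h_T]+\operatorname{Var}\mathbb E[R_T|h_T]\big).\tag{C5}$$

Let a hat denote conditional expectation given $(D,h_t)$. Write $\operatorname{Var}_t$ and $\operatorname{Cov}_t$ for the corresponding variance and covariance. Conditioning also on the arrival times changes nothing, since they are uniform order statistics given $|h_t|$. The next lemma is a standard filtering computation [22].

**Lemma 5 (Martingale bounds).** *Let $F$ be a scalar, vector or matrix function of $(h,\psi,D)$, of polynomial growth in $|h|$ and $\|\psi\|$. Write $F(hv)-F(h)=f_v/\ell_v$. Then $F_t-F_0-\int_0^t\mathbb A_vf_v\,dt'$ is a martingale with second moment $\int_0^t\mathbb E\,\mathbb A_v(\|f_v\|^2/\ell_v)\,dt'$. Moreover, for $t\le T$,*
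$$\mathbb E\|\hat F_t\|^2\lesssim\mathbb E\|\hat F_0\|^2+\int_0^T\mathbb E\Big[T\|\mathbb A_v\hat f_v\|^2+\mathbb A_v\|\hat f_v\|^2+\eta^2\mathbb A_v\|\operatorname{Cov}_{t'}(F,|z_v|^2)\|^2\Big]dt'.\tag{C6}$$

*Proof.* The first claim follows from the jump rates and Fact 4. Conditioning shows that $\hat F_t-\hat F_0-\int_0^t\mathbb A_v\hat f_v\,dt'$ is a martingale for an observer who knows $D$ and the record. Its paths are smooth between arrivals.

For this observer, outcome $v$ has rate $w_v\hat\ell_v/d$. By Bayes' rule, the corresponding jump of $\hat F$ is
$$\frac{\widehat{\ell_vF}+\hat f_v}{\hat\ell_v}-\hat F=\frac{\hat f_v+\eta\operatorname{Cov}_t(F,|z_v|^2)}{\hat\ell_v}.$$
Apply Fact 4 and $\hat\ell_v\ge1$ to the martingale, and Cauchy–Schwarz to the time integral. ∎

Let $H=\sum_sX_s$ and $Y=H\psi$. Their increments have $f_v=vv^\dagger$ and $f_v=z_vv$, with drifts $\mathbb I/d$ and $\psi/d$. For $t\le T$, the first part of Lemma 5 gives
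$$\mathbb E\|H_t\|^2+\mathbb E\|Y_t\|^2\lesssim T+T^2/d\lesssim T.\tag{C7}$$

### 4. The pair term

**Lemma 6 (Decoys hide the pair term).**
$$\operatorname{Var}\mathbb E[S_T|h_T]\lesssim\min\Big\{\frac{T^2}d,\ \frac TL\,\mathbb E\sum_{s\ne u}\frac{\phi_O(v_s,v_u)}{\ell_s\ell_u}\Big\}.$$

*Proof.* The increment of $S$ has $f_v=2\operatorname{Re}\langle v|\Sigma HO|v\rangle$ and drift $2\operatorname{Tr}(O\Sigma H)/d$. Since $\mathbb A_vf_v^2\lesssim\|H\|^2/d$, its martingale part has second moment $\mathcal O(T^2/d)$. The drift of $H$ is deterministic, so $\operatorname{Var}\operatorname{Tr}(O\Sigma H_t)\le4T$. Hence $\operatorname{Var}S_T\lesssim T^2/d+T^3/d^2$, which proves the first bound.

For the second bound, we replace $S_T$ by a different random variable with the same conditional mean given the record. Put $\kappa(v,v')=\operatorname{Re}\big(\langle v|O|v'\rangle\langle v'|\Sigma|v\rangle\big)$. This function is symmetric, and $S=\sum_{s\ne u}\kappa(v_s,v_u)/(\ell_s\ell_u)$.

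By Poisson splitting, the batch of copies delivered by time $T$ can be generated as follows. Each decoy with label $x$ emits $\operatorname{Poi}(1)$ copies of $LP_x/d$. The component $\tilde\rho-D$ emits its own Poisson number of copies. All copies are then put in uniformly random order.

Call the output of a decoy a *twin* if it consists of exactly two copies. The number $K$ of twins is $\operatorname{Poi}(\nu)$ with $\nu=T/(2e)$, independently of all other copies. After averaging over its label, each twin is independently in the state
$$\tau=\frac L{d^2}\sum_xP_x\otimes P_x,\qquad\langle v,v'|\tau|v,v'\rangle=\frac L{d^2}q(v,v').$$
For a bounded symmetric function $g$, let $\Theta_g$ be the sum of $g(v_s,v_u)$ over all twins $\{s,u\}$.

Recall that $\mathbb E[Kf(K)]=\nu\,\mathbb Ef(K+1)$. The expectation of a sum over twins is therefore $\nu$ times the expectation for one extra twin, inserted at random positions. The probability of obtaining the record $h$, with the extra twin at positions $\{s,u\}$, is
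$$\binom m2^{-1}\frac{Lw_sw_u\,q(v_s,v_u)}{d^2}\cdot\frac{T^{m-2}}{(m-2)!}\,\mathbb E\Big[e^{-T\mathcal Z}\prod_{r\ne s,u}\frac{w_r\ell_r}d\Big].$$
This holds for adaptive trees because every fixed record has a product effect. Comparing with Eq. (C3), and setting $\mu=\nu L/T^2=L/(2eT)$, we obtain
$$\mathbb E[\Theta_g|h_T]=\mu\,\mathbb E\Big[\sum_{s\ne u}\frac{q(v_s,v_u)g(v_s,v_u)}{\ell_s\ell_u}\,\Big|\,h_T\Big].\tag{C8}$$
Choose $g=\kappa/q$, which is bounded by $2L$. Then $\mathbb E[S_T|h_T]=\mu^{-1}\mathbb E[\Theta_g|h_T]$.

Weighting the outcomes of an extra twin by this $g$ amounts to replacing its state $\tau$ by the operator
$$\tau'=\frac L{2d^2}\,\mathbb S\,(O\otimes\Sigma+\Sigma\otimes O),$$
where $\mathbb S$ is the swap. Indeed, $\langle v,v'|\tau'|v,v'\rangle=L\kappa(v,v')/d^2$. The effects of all records of a given length sum to the identity, so $\mathbb E\Theta_g=\nu\operatorname{Tr}\tau'$.

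Likewise, $\mathbb E[K(K-1)f(K)]=\nu^2\mathbb Ef(K+2)$ shows that distinct twins contribute exactly $\nu^2\operatorname{Tr}(\tau'\otimes\tau')=(\mathbb E\Theta_g)^2$ to $\mathbb E\Theta_g^2$. Thus, despite adaptivity,
$$\operatorname{Var}\Theta_g=\mathbb E\,\Theta_{g^2}.$$
Conditioning does not increase variance. Applying Eq. (C8) to $g^2$ gives
$$\operatorname{Var}\mathbb E[S_T|h_T]\le\frac1\mu\,\mathbb E\sum_{s\ne u}\frac{\kappa(v_s,v_u)^2}{q(v_s,v_u)\,\ell_s\ell_u}.$$
Finally, $\kappa^2/q\le8\phi_O$ by the form of $\Sigma$. ∎

### 5. The remainder

For the remainder we may reveal the decoys. Put $W=\Delta H$ and $G=\sum_sv_sv_s^\dagger/\alpha_s$. Call $(D,h_t)$ *good* if $\|G_t\|_\infty\le\Lambda$.

**Lemma 7 (Posterior bounds).** *If $(D,h_t)$ is good, then*

- *(a)* $\mathbb A_v\,\mathbb E\big[|\langle v|O\Delta|v\rangle|^2\,\big|\,D,h_t\big]\lesssim1$;
- *(b)* $\mathbb A_v\|\operatorname{Cov}_t(\Delta,|z_v|^2)\|^2\lesssim1$;
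- *(c)* $\mathbb A_v\operatorname{Cov}_t(R,|z_v|^2)^2\lesssim\operatorname{Var}_t(R)/d$;
- *(d)* $\mathbb A_v\|\operatorname{Cov}_t(W,|z_v|^2)\|^2\lesssim\Lambda^2|h_t|/d$.

*For $t\le T$, the complementary event contributes $\mathcal O(d^{-2})$ to the expectation of each left side.*

*Proof.* The posterior density of $\psi$ is proportional to
$$\exp\big(-\psi^\dagger\Sigma^{-1}\psi-\eta t\|\psi\|^2/d\big)\prod_s(\alpha_s+\eta|z_s|^2).$$
The Hessian of $\log(\alpha+\eta|z|^2)$ is at most $2\eta/\alpha$ times the identity. On the good event, the negative log-density therefore has Hessian at least $\mathbb I-2\eta G\succeq\mathbb I/2$, and Fact 2 applies.

The density is even, so $\hat\psi=0$. Applying Fact 2 first to linear functions and then to quadratic ones gives, for every matrix $A$,
$$\widehat{\psi\psi^\dagger}\preceq4\mathbb I,\qquad\operatorname{Var}_t(\psi^\dagger A\psi)\lesssim\|A\|^2.\tag{C9}$$
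For a matrix $F$ and a real variable $g$, Cauchy–Schwarz gives
$$\|\operatorname{Cov}_t(F,g)\|^2\le\operatorname{Var}_t(g)\max_{\|A\|=1}\operatorname{Var}_t(\operatorname{Re}\operatorname{Tr}A^\dagger F).\tag{C10}$$
Claims (a) and (b) follow. For (c), the matrix $\Gamma=\operatorname{Cov}_t(\psi\psi^\dagger,R)$ satisfies $\|\Gamma\|^2\lesssim\operatorname{Var}_tR$, and the left side equals $\mathbb A_v\langle v|\Gamma|v\rangle^2\le\|\Gamma\|^2/d$.

*Proof of (d).* We first show that linear functionals of $W$ have variance $\mathcal O(\Lambda^2)$. The definition of $G$ implies $\|\sum_sb_sv_s\|^2\le\Lambda\sum_s\alpha_s|b_s|^2$ for all coefficients $b_s$.

The map $z\mapsto z/(\alpha+\eta|z|^2)$ is $1/\alpha$-Lipschitz. Hence $Y=\sum_sv_sz_s/\ell_s$ is a $\Lambda$-Lipschitz function of $\psi$. It is odd, so $\hat Y=0$, and Fact 2 gives $\widehat{YY^\dagger}\preceq4\Lambda^2\mathbb I$.

For $\|A\|=1$, write
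$$\operatorname{Re}\operatorname{Tr}A^\dagger W=\operatorname{Re}\langle AY|\psi\rangle-\sum_s\frac{\xi_s}{\ell_s},\qquad\xi_s=\operatorname{Re}\langle v_s|A^\dagger\Sigma|v_s\rangle.$$
The gradient of the first term has norm at most $\|AY\|+\Lambda\|A^\dagger\psi\|$, whose conditional second moment is $\mathcal O(\Lambda^2)$.

For the second term, use $|\xi_s|\le2\|Av_s\|$ and $2\eta|z_s|/\ell_s\le\alpha_s^{-1/2}$. Its squared gradient is
$$\Big\|\sum_s\frac{2\eta\xi_sz_s}{\ell_s^2}v_s\Big\|^2\le\Lambda\sum_s\frac{\xi_s^2}{\alpha_s}\le4\Lambda\operatorname{Tr}(AGA^\dagger)\le4\Lambda^2.$$
Fact 2 gives $\operatorname{Var}_t(\operatorname{Re}\operatorname{Tr}A^\dagger W)\lesssim\Lambda^2$.

Next, let $\Pi$ project onto the span of all $v_s$ and $Ov_s$. It has rank at most $2|h_t|$ and commutes with $\Sigma$. Under the posterior, $\Pi\psi$ and $\psi_\perp=(\mathbb I-\Pi)\psi$ are independent. Both $H$ and $Y$ depend on $\psi$ only through $\Pi\psi$. Since $W=\psi Y^\dagger-\Sigma H$ and $\hat Y=0$, the matrix $W$ is uncorrelated with every function of $\psi_\perp$.

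With $v_\perp=(\mathbb I-\Pi)v$, we may therefore replace $|z_v|^2$ in (d) by $\psi^\dagger(vv^\dagger-v_\perp v_\perp^\dagger)\psi$. Moreover,
$$\|vv^\dagger-v_\perp v_\perp^\dagger\|^2=1-\|v_\perp\|^4\le2\|\Pi v\|^2.$$
Equations (C9) and (C10), together with $\mathbb A_v\|\Pi v\|^2\le2|h_t|/d$, prove (d).

*The complementary event.* Let $\lambda=\log(d/T)$ and $\Phi_t=\operatorname{Tr}e^{\lambda G_t}$. By Fact 3 and convexity of the exponential, outcome $v$ increases $\Phi$ by at most $e^\lambda\langle v|e^{\lambda G}|v\rangle/\alpha_v$.

While the record is good, Eq. (C9) gives $\hat\ell_v\le2\alpha_v$. The drift of $\Phi$ is then at most $2e^\lambda\Phi/d=2\Phi/T$. Stop at time $T$ or at the first record that is not good, whichever comes first. By Grönwall's inequality, the stopped value has mean at most $e^2d$. Markov's inequality and Eq. (C1) give
$$\Pr[\|G_T\|_\infty>\Lambda]\le e^2d\,(T/d)^\Lambda\lesssim d^{-20}.$$
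Since $G_t$ increases with $t$, the same bound holds for every $t\le T$.

Put $\Xi=d+\|\psi\|^2+|h_T|$, so that $\mathbb E\Xi^{16}\lesssim d^{16}$. We always have $|z_v|^2\le\Xi$ and $\|\Delta\|,\|W\|,|R|\lesssim\Xi^3$. Each left side in (a)–(d) is thus $\mathcal O(\mathbb E[\Xi^8|D,h_t])$. By Cauchy–Schwarz, its contribution outside the good event is $\mathcal O(d^8d^{-10})$. ∎

**Lemma 8 (The remainder is small).** $\operatorname{Var}\mathbb E[R_T|h_T]\le\mathbb E\hat R_T^2\lesssim T^3/d^2$.

*Proof.* The first inequality is Jensen's. Put $J=\operatorname{Re}\operatorname{Tr}(OW)$. The increments needed for Lemma 5 are as follows.

| $F$ | $f_v$ | $\mathbb A_vf_v$ |
|---|---|---|
| $\Delta$ | $0$ | $0$ |
| $W$ | $\Delta vv^\dagger$ | $\Delta/d$ |
| $J$ | $\operatorname{Re}(v^\dagger O\Delta v)$ | $\operatorname{Tr}(O\Delta)/d$ |
| $R$ | $2\operatorname{Re}(v^\dagger WOv)$ | $2J/d$ |

All bounds below are uniform in $t\le T$. By Lemma 7, records that are not good add only $\mathcal O(T/d^2)$ to each of them.

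We start with two unconditional moments. Since $\mathbb E[\operatorname{Tr}(O\Delta)^2]=\operatorname{Tr}(O\Sigma O\Sigma)\le4d$, Lemmas 5 and 7(a) give
$$\mathbb EJ_t^2\lesssim T^2/d+T\lesssim T.$$
For $R$, write $v^\dagger WOv=z_v\langle Y|O|v\rangle-\langle v|\Sigma HO|v\rangle$ and use $|z_v|^2/\ell_v\le1/\eta$. This yields $\mathbb A_v(f_v^2/\ell_v)\lesssim\|Y\|^2/(\eta d)+\|H\|^2/d$. By Eq. (C7),
$$\mathbb ER_t^2\lesssim\frac{T^3}{d^2}+\frac{T^2}{\eta d}\lesssim\frac{T^2}{\eta d}.$$

Now apply Eq. (C6) to $\Delta$, $W$ and $R$ in turn. Their conditional means all vanish at time zero. Lemma 7(b) gives
$$\mathbb E\|\hat\Delta_t\|^2\lesssim T.$$
For $W$, we have $\mathbb A_v\|\hat f_v\|^2=\|\hat\Delta\|^2/d$. Lemma 7(d), with $\eta\Lambda=1/4$ and $\mathbb E|h_T|\lesssim T$, gives
$$\mathbb E\|\hat W_t\|^2\lesssim\frac{T^3}{d^2}+\frac{T^2}d+\eta^2\Lambda^2\frac{T^2}d\lesssim\frac{T^2}d.$$
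For $R$, we have $\mathbb A_v\hat f_v^2\le4\|\hat W\|^2/d$. Lemma 7(c) and the preceding estimates give
$$\mathbb E\hat R_T^2\lesssim\int_0^T\Big[\frac{T\,\mathbb EJ_t^2}{d^2}+\frac{\mathbb E\|\hat W_t\|^2}d+\frac{\eta^2\,\mathbb ER_t^2}d\Big]dt\lesssim\frac{T^3}{d^2}.\qquad∎$$

Inserting Lemmas 6 and 8 into Eq. (C5) proves Lemma 4, which completes the proof of Theorem 2.
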